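# Using Incomplete Transfer to Plan in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge carried from a small Markov Decision Process to a large one is seldom complete. We show that the missing part can be rebuilt from a simulator, and we determine the price. Suppose that $m$ transferred functions explain the action values of all target policies up to an unknown linear space of dimension $d$. The unexplained part may be large, and no hypothesis class for it is given. We present an algorithm that finds a near-optimal policy with a number of simulator calls that is independent of the number of states and polynomial, of degree $O(d+1)$, in $m$ and the effective horizon. This degree is optimal up to a constant factor, and the guarantee degrades gracefully when the assumption is only approximate. In particular, every discounted MDP of fixed transition rank can be solved with polynomially many calls, without features, a feature class or a policy class. The result also covers imperfect state mappings and temporally extended actions.

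## Introduction

An agent that has solved small tasks should be able to use that work on a larger one. It may carry over policies, features, or a mapping from the new states to the old ones. The hope is to solve the new task without examining all of its states, and with a guarantee on the return. The difficulty is that the new task usually contains something that the old ones did not.

Castro & Precup (2010) use bisimulation metrics to choose the state mapping automatically. They bound the loss of each transferred action by a distance between the two tasks. This leaves two obstacles. Computing the distance requires the full model of the large task, which would suffice to solve it. Moreover, when the source omits something important, the distance is large and the bound says nothing. In their experiments, several of the transferred policies were worse starting points for learning than no transfer at all.

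In this paper we measure the discrepancy between tasks by its *dimension*. We call the transferred knowledge *advice*. Its *deficit* is the number of further functions needed to express the action values of all policies in the target. The agent knows nothing about these functions except their number $d$. We prove that it can nevertheless act $\varepsilon$-optimally with

$$\big(|A|\,(m+d+1)\,BH/\varepsilon\big)^{O(d+1)}$$

simulator calls. Here $A$ is the action set, $H$ is the effective horizon, and $m$ and $B$ are the dimension and norm of the advice. Knowledge that is present thus affects only the base of the cost, while each missing dimension adds a constant to the exponent. A lower bound shows that this growth is unavoidable.

The algorithm uses the values of its own earlier policies as features, and evaluates them by nested simulation. Two facts make this affordable. First, the nesting need only have depth $O(d+1)$, however many steps of policy iteration are taken. Second, if the features make an error that matters, then an error can be found by switching policies only $O(d+1)$ times. The second fact replaces the exploration mechanism that known features normally provide.

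After fixing notation and reviewing earlier work, we present the algorithm, its guarantee and an example showing tightness. Applications to state mappings, to low-rank targets and to options follow.

## Background

The target is a finite MDP $\langle S,A,P,R\rangle$ with $|A|\ge2$, transitions $P:S\times A\to Dist(S)$, rewards $R:S\times A\to[0,1]$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are stationary and may be randomized. Their values $V^\pi$ and $Q^\pi$ lie in $[0,H]$. We write $T^\pi$ and $T$ for the Bellman evaluation and optimality operators, and $\|\cdot\|$ for the Euclidean norm. A *bisimulation relation* is an equivalence relation on $S$ under which related states have, for each action, equal rewards and equal probabilities of entering each class (Givan et al., 2003).

The agent is given a start state $t_0$ and a *simulator*. A call names an action $b$ and a state $t$ that has already been encountered. It returns $R(t,b)$ and an independent sample from $P(t,b)$. The agent outputs a policy in the form of a program, which may itself call the simulator to choose an action. The *loss* of a policy $\pi$ is $V^*(t_0)-V^\pi(t_0)$.

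Transfer based on bisimulation metrics (Ferns et al., 2004; Taylor et al., 2009) compares source and target states pair by pair. Tao et al. (2025) bound the loss of the resulting policy by $2H$ times the largest matching distance. Liu et al. (2022) obtain transfer at a cost independent of the size of the target when the source is deterministic. Without any structure, sparse sampling is independent of $|S|$ but necessarily exponential in the horizon (Kearns et al., 2002).

Planning is polynomial when known features express every $Q^\pi$ (Lattimore et al., 2020; Yin et al., 2022; Weisz et al., 2022). This is our case $d=0$. These guarantees deteriorate with the size of the approximation error, and in general they must (Du et al., 2020). Work on unknown representations usually assumes a class containing the right one (e.g., Agarwal et al., 2020; Amortila et al., 2024). The closest result to ours is that of Dann et al. (2021). In an MDP of rank $d$, they compete with a given policy class $\Pi$ using $\tilde O(H^{4d}|A|^{3d}\log|\Pi|/\varepsilon^2)$ episodes. They need no simulator, but competing with all policies makes $\log|\Pi|$ linear in $|S|$.

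We borrow several ideas. Restarting policy iteration whenever an unfamiliar state is met, and analyzing it through an idealized run, follows Yin et al. (2022). Values of policies have been used to shape representations (Bellemare et al., 2019) and to identify latent states (Krishnamurthy et al., 2025). Growing a table by rows and columns in response to counterexamples comes from automata learning (Angluin, 1987; Beimel et al., 2000).

## Knowledge transfer using incomplete advice

*Advice* is a function $\psi:S\times A\to\mathbb R^m$, where $m=0$ is allowed. At any pair $z=(t,b)$ whose state has been encountered, the agent can draw an independent random vector with mean $\psi(z)$ and norm at most $B$, where $B\ge1$. Each draw counts as a call.

**Definition 1.** *The advice has deficit at most $d$ at accuracy $\eta$ if there is a linear space $\mathcal F$ of functions on $S\times A$, of dimension at most $d$, with the following property. For every policy $\pi$ there are $f\in\mathcal F$ and $\theta\in\mathbb R^m$ with $\|\theta\|\le1$ such that*
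$$\|Q^\pi-\theta^\top\psi-f\|_\infty\le\eta .$$

The agent knows $d$ and $\eta$ but has no access to $\mathcal F$. The bound on $\theta$ is a normalization, since $\psi$ and $B$ can be rescaled.

Policies transferred from other tasks provide advice through their action values in the target. An unbiased sample of such a value is $H$ times the reward at a random time $G$, where $\Pr(G=i)=(1-\gamma)\gamma^i$. Definition 1 does not ask that these policies have good returns.

Fix an accuracy $\nu\in(0,1]$ with $\nu\ge3\eta$, a coefficient bound $\Lambda\ge8$ and a failure probability $\beta\in(0,1/3]$. Let $K$ be the least positive integer such that

$$\Lambda^K>(1+KH^2/\nu^2)^d. \tag{1}$$

This number will bound both the depth of nesting and the number of policy switches. Set

$$J=K+\Big\lceil (m+K)\ln\Big(1+\frac{B^2+KH^2}{\nu^2}\Big)\Big\rceil,\qquad \lambda=\nu\sqrt{2J},\qquad \delta=5\lambda\Lambda^2,$$

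$$L=\Big\lceil H\ln\frac{6H}{\nu}\Big\rceil,\qquad \rho=\frac{\nu}{6H|A|L(L+1)},\qquad N=\Big\lceil\rho^{-K}\ln\frac{2J^2}{\beta}\Big\rceil .$$

Note that $\gamma^LH\le\nu/6$.

### Tables of values

For a matrix $X$ and a vector $q$ with one entry per row of $X$, define

$$\|q\|_X^2=\min_c\big(\|c\|^2+\lambda^{-2}\|q-Xc\|^2\big)=q^\top(\lambda^2I+XX^\top)^{-1}q .$$

This is small when $q$ is nearly a small combination of the columns of $X$. Let $\mathrm{fit}(X,q)$ be the minimizing $c$ if $\|q\|_X\le\Lambda$, and $0$ otherwise. In both cases its norm is at most $\Lambda$. Matrices with no rows or no columns are allowed. We use three standard facts.

- **(a)** $\|\cdot\|_X$ is a norm, and $\|q\|_X\le\|q\|/\lambda$.
- **(b)** Deleting a row of $X$ and the corresponding entry of $q$ does not increase $\|q\|_X$. Zero columns do not affect it.
- **(c)** Appending $q$ as a column multiplies $\det(I+\lambda^{-2}XX^\top)$ by $1+\|q\|_X^2$.

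The first lemma says that a wrong prediction on a familiar row reveals a new column.

**Lemma 2.** *Suppose that $\|p\|_{X^\top}\le2\Lambda$ and $|y-p^\top\mathrm{fit}(X,q)|>\delta$. Let $X'$ be $X$ with the row $p^\top$ appended, and let $q'$ be $q$ with the entry $y$ appended. Then $\|q'\|_{X'}>\Lambda$.*

*Proof.* Suppose that $\|q'\|_{X'}\le\Lambda$. By (b), $\|q\|_X\le\Lambda$, so $c=\mathrm{fit}(X,q)$ is the minimizer for $q$. Let $c'$ and $u$ be the minimizers for $q'$ and $p$. Write
$$q=Xc+r=Xc'+r',\qquad y=p^\top c'+w,\qquad p=X^\top u+e .$$
Then
$$y-p^\top c=(u^\top r-e^\top c)-(u^\top r'-e^\top c')+w .$$
By Cauchy–Schwarz, each bracket has absolute value at most $\lambda\cdot2\Lambda\cdot\Lambda$. Also $|w|\le\lambda\Lambda$. The total is at most $\delta$, a contradiction. □

The second lemma says that a small deficit leaves room for few new columns, whatever the dimension of the advice.

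**Lemma 3.** *Let $\Psi$ be a matrix with at most $2J$ rows, and let $q_1,\dots,q_K$ be vectors with entries in $[0,H]$. Suppose that $q_j=\Psi\theta_j+f_j+e_j$, where $\|\theta_j\|\le1$, $\|e_j\|_\infty\le\nu$, and the $f_j$ span a space of dimension at most $d$. Then $\|q_j\|_{[\Psi,q_1,\dots,q_{j-1}]}\le\Lambda$ for some $j$.*

*Proof.* Let $W=(\lambda^2I+\Psi\Psi^\top)^{-1/2}$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $W[q_1,\dots,q_K]$. If the claim fails, repeated use of (c) gives
$$\prod_i(1+s_i^2)>(1+\Lambda^2)^K .$$
Each $s_i^2$ is at most $2JKH^2/\lambda^2=KH^2/\nu^2$. Moreover,
$$\|W(q_j-f_j)\|^2=\|\Psi\theta_j+e_j\|_\Psi^2\le\|\theta_j\|^2+\lambda^{-2}\|e_j\|^2\le2 .$$
The matrix $W[f_1,\dots,f_K]$ has rank at most $d$, so the Eckart–Young theorem gives $\sum_{i>d}s_i^2\le2K$. Hence
$$(1+\Lambda^2)^K<(1+KH^2/\nu^2)^d\,e^{2K}.$$
Since $1+\Lambda^2\ge e^2\Lambda$, this contradicts (1). □

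### The algorithm

The algorithm keeps a *library* of policies $\pi_1,\dots,\pi_k$. They extend the advice to the feature vector
$$x(z)=\big(\psi(z),Q^{\pi_1}(z),\dots,Q^{\pi_k}(z)\big).$$
It also keeps a list of *stored pairs* and a table $X$ whose rows are estimates of $x$ at those pairs. Entries of $X$ are never revised.

Advice is estimated by averaging draws, and action values by averaging the returns of truncated rollouts. Estimated advice therefore has norm at most $B$, and estimated values lie in $[0,H]$. An estimate of a number or a vector is *accurate* if its Euclidean error is at most $\nu/3$.

For $\|c\|\le\Lambda$, the program $\mathrm{greedy}(c)$ acts as follows at a state $t$. For each action $b$ it forms a fresh estimate $\hat x(t,b)$ with expected error at most $\delta/(2|A|\Lambda)$. It then takes an action maximizing $c^\top\hat x(t,b)$. The program always uses the library as it stood when the program was created. It therefore defines a stationary randomized policy, and

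$$\mathbb E_{b\sim\mathrm{greedy}(c)(t)}\big[c^\top x(t,b)\big]\ge\max_b c^\top x(t,b)-\delta\qquad\text{for all }t. \tag{2}$$

The library's features are the exact action values of such programs, with their internal sampling noise counted as part of the policy. For this reason, estimation errors do not accumulate from one level of nesting to the next.

Given policies $\sigma_0,\dots,\sigma_L$, a *segment* from a state is generated as follows. Draw $b\in A$, $i\in\{0,\dots,L\}$ and $h\in\{1,\dots,L\}$ independently and uniformly. Take action $b$, then follow $\sigma_i$ for $h-1$ steps. A *probe* consists of $K$ consecutive segments. Its *checkpoints* are its origin and the endpoints of its segments.

**Algorithm 1** completeTransfer($t_0$)

```
Start with an empty library and no stored pairs
repeat                                              (one round)
    σ_0 ← the uniform policy
    for i = 0, ..., L−1 do
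        q_i ← estimates of Q^{σ_i} at the stored pairs
        c_i ← fit(X, q_i)
        σ_{i+1} ← greedy(c_i)
    end for
    Run N probes from t_0 and from the state of each stored pair
    for all z = (t,b) with t a checkpoint and b ∈ A do
        p ← estimate of x(z)
        y_i ← estimate of Q^{σ_i}(z), for each i < L
        if ‖p‖_{Xᵀ} > Λ then                        (first test)
            store z with row p
            go to the next round
        else if |y_i − c_iᵀp| > δ for some i then   (second test)
            store z with row p
            add one such σ_i to the library, with column (q_i, y_i)
            go to the next round
        end if
    end for
    return σ_L
```

The algorithm aborts as soon as it has $K$ library policies or $J$ stored pairs. Below, "the estimates" are the entries of $q_i$, the vectors $p$ and the numbers $y_i$. They do not include estimates made inside a policy. We write $\Psi$ for the first $m$ columns of $X$.

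**Lemma 4.** *If all the estimates are accurate, Algorithm 1 does not abort.*

*Proof.* By Lemma 2, each library column has norm greater than $\Lambda$ relative to the preceding columns when it is added. By (b), this remains true as rows are added. By Definition 1, each such column has the form $\Psi\theta+f+e$, where $f$ is the restriction of a member of $\mathcal F$ and $\|e\|_\infty\le\eta+2\nu/3\le\nu$. Lemma 3 shows that the library never reaches size $K$.

Suppose that $J$ pairs are stored. At least $J-K+1$ of them were stored by the first test. Each of their rows has norm greater than $\Lambda$ relative to the preceding rows. By (b), applied to the transposed table, this remains true as columns are added. Applying (c) to the transposed table gives
$$e^{J-K+1}\le\det(I+\lambda^{-2}X^\top X)\le\Big(1+\frac{J(B^2+KH^2)}{\lambda^2}\Big)^{m+K}\le e^{J-K},$$
a contradiction. □

### Why short probes suffice

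It remains to show that a policy which passes the tests is good. This is not immediate, because an optimal policy may visit states that no probe reaches.

Fix a round, after $\sigma_0,\dots,\sigma_L$ have been constructed. Let $U_0$ be the set of states $t$ at which, for some action $b$,

$$\|x(t,b)\|_{X^\top}>2\Lambda\qquad\text{or}\qquad|Q^{\sigma_i}(t,b)-c_i^\top x(t,b)|>2\delta\ \text{ for some }i<L. \tag{3}$$

Let $\Gamma(t,U)$ be the probability that a segment from $t$ ends in $U$, and define
$$U_{j+1}=U_j\cup\{t:\Gamma(t,U_j)\ge\rho\}.$$

Consider the MDP in which the agent must follow $\sigma_i$ outside $U_j$ and is free inside $U_j$. Let $\sigma_i^j$ be a stationary policy that is optimal for this MDP at every state. Put
$$g_i^j=Q^{\sigma_i^j}-Q^{\sigma_i}.$$
This function takes values in $[0,H]$. It is the gain from repairing $\sigma_i$ on $U_j$. These objects appear only in the analysis.

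**Lemma 5.** *Suppose that the estimates in the table are accurate and that no stored pair has its state in $U_K$. Then there is $j<K$ such that $g_i^j(t,b)\le2\delta$ for all $i\le L$, $t\notin U_j$ and $b\in A$.*

*Proof.* We first show that

$$g_i^j(t,b)\le\nu/3\qquad\text{whenever }t\notin U_{j+1}. \tag{4}$$

Take action $b$ at $t$ and then follow $\sigma_i$. Since $\Gamma(t,U_j)<\rho$, the probability of being in $U_j$ at one of the times $1,\dots,L$ is at most $|A|L(L+1)\rho=\nu/(6H)$. The policies $\sigma_i$ and $\sigma_i^j$ can be coupled until $U_j$ is entered. Their action values thus differ by at most $\nu/6+\gamma^LH\le\nu/3$.

Suppose that the lemma fails. For each $j=0,\dots,K-1$, choose an index $i_j$ and a pair $z_j$, with state outside $U_j$, such that $g_{i_j}^j(z_j)>2\delta$. Let $\Psi'$ be $\Psi$ with the rows $\psi(z_0)^\top,\dots,\psi(z_{K-1})^\top$ appended. It has at most $2J$ rows.

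Form a column $v_j$ by evaluating $\frac12g_{i_j}^j$ at the pairs indexing these rows. Then set to zero its entries at the stored pairs and at the pairs $z_l$ with $l>j$. The states of all those pairs lie outside $U_{j+1}$, so by (4) each entry changes by at most $\nu/6$.

Apply Definition 1 to the two policies defining $g_{i_j}^j$, and take half the difference. This gives $v_j=\Psi'\theta_j+f_j+e_j$, where $\|\theta_j\|\le1$, the vector $f_j$ is the restriction of a member of $\mathcal F$, and
$$\|e_j\|_\infty\le\eta+\nu/3+\nu/6\le\nu .$$
The term $\nu/3$ accounts for the estimated advice in $\Psi$. Thus $v_0,\dots,v_{K-1}$ satisfy the hypotheses of Lemma 3.

Now fix $j$, and keep only the rows of the stored pairs and of $z_j$. On these rows $v_0,\dots,v_{j-1}$ vanish. The column $v_j$ vanishes except at $z_j$, where it exceeds $\delta$. The state of $z_j$ is outside $U_0$, so (3) and (b) give $\|\psi(z_j)\|_{\Psi^\top}\le2\Lambda$. Lemma 2, with matrix $\Psi$ and $q=0$, shows that the restricted column has norm greater than $\Lambda$ relative to the restricted matrix. By (b),
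$$\|v_j\|_{[\Psi',v_0,\dots,v_{j-1}]}>\Lambda .$$
This holds for every $j$, contradicting Lemma 3. □

So there is a set containing all the errors of the features on which the policies can be repaired with little effect on the values outside it. We now show that the repaired policies perform approximate policy iteration on the whole target.

**Lemma 6.** *Under the hypotheses of Lemma 5, if $t_0\notin U_K$, then $\sigma_L$ has loss at most $10\delta H^2$.*

*Proof.* Take $j$ from Lemma 5 and write $\tau_i=\sigma_i^j$. Let $i<L$ and $t\notin U_j$. By (3) and Lemma 5,
$$-2\delta\le Q^{\tau_i}(t,b)-c_i^\top x(t,b)\le4\delta\qquad\text{for all }b.$$
Together with (2), this gives $T^{\sigma_{i+1}}V^{\tau_i}(t)\ge TV^{\tau_i}(t)-7\delta$.

Let $\mu$ follow $\sigma_{i+1}$ outside $U_j$ and be greedy for $Q^{\tau_i}$ inside $U_j$. At every state,
$$T^\mu V^{\tau_i}\ge TV^{\tau_i}-7\delta\ge V^{\tau_i}-7\delta .$$
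We continue as in the usual analysis of approximate policy iteration (Bertsekas & Tsitsiklis, 1996). Iterating $T^\mu$ gives $V^\mu\ge V^{\tau_i}-7\delta H$, and hence
$$V^\mu=T^\mu V^\mu\ge T^\mu V^{\tau_i}-7\gamma\delta H\ge TV^{\tau_i}-7\delta H .$$
The policy $\tau_{i+1}$ is optimal among those that follow $\sigma_{i+1}$ outside $U_j$, so $V^{\tau_{i+1}}\ge V^\mu$. Therefore
$$\|V^*-V^{\tau_{i+1}}\|_\infty\le\gamma\|V^*-V^{\tau_i}\|_\infty+7\delta H,$$
and so $\|V^*-V^{\tau_L}\|_\infty\le\nu/6+7\delta H^2$.

Finally, $t_0\notin U_j$. Thus $\sigma_L$ and $\tau_L$ agree at $t_0$, and their action values there differ by at most $2\delta$. The loss of $\sigma_L$ is at most $\nu/6+7\delta H^2+2\delta\le10\delta H^2$. □

These lemmas yield the main result.

**Theorem 7.** *Suppose that the advice has deficit at most $d$ at accuracy $\eta\le\nu/3$. With probability at least $1-\beta$, Algorithm 1 returns a policy of loss at most*
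$$71\sqrt J\,\Lambda^2H^2\nu .$$
*Let $Y=|A|(m+K)BH\Lambda/\nu$. The algorithm makes at most $Y^{O(K)}\ln^2(1/\beta)$ calls, and the returned policy makes at most $Y^{O(K)}$ calls per decision. The implied constants are absolute.*

*Proof.* The numbers $J$, $L$ and $1/\rho$ are at most $Y^{O(1)}$. There are at most $J$ rounds, each with at most $J$ probe origins. The number of estimates and of probe steps is therefore at most $Y^{O(K)}\ln(1/\beta)$.

Each estimate uses fresh samples. By Hoeffding's inequality and a union bound, $Y^{O(1)}\ln(1/\beta)$ draws and rollout steps per estimate make all the estimates accurate with probability at least $1-\beta/2$.

One decision of $\mathrm{greedy}(c)$ takes $Y^{O(1)}$ direct calls and $Y^{O(1)}$ decisions of library policies. By induction, a policy created with a library of size $k$ uses $Y^{O(k+1)}$ calls per decision. Since $k<K$, both bounds on the cost follow.

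By induction on $j$, a sequence of $j$ segments starting in $U_j$ has its origin or one of its endpoints in $U_0$ with probability at least $\rho^j$. So if an origin lies in $U_K$, the probability that none of its $N$ probes has a checkpoint in $U_0$ is at most $e^{-N\rho^K}\le\beta/(2J^2)$. With probability at least $1-\beta$, this happens for no origin in any round, and all the estimates are accurate. We work on this event.

By Lemma 4, some round returns a policy. No checkpoint of that round lies in $U_0$. Indeed, estimation changes the two quantities in (3) by at most $\nu/(3\lambda)\le\Lambda$ and $(1+\Lambda)\nu/3\le\delta$, so such a checkpoint would trigger one of the tests. Hence no origin lies in $U_K$. Lemma 6 bounds the loss by $10\delta H^2=50\sqrt{2J}\,\Lambda^2H^2\nu$. □

A large $\Lambda$ reduces the depth $K$, while a small $\Lambda$ reduces the sensitivity to $\eta$. From here on we omit the factor $\ln^2(1/\beta)$. Guarantees hold with probability at least $1-\beta$, and bounds on calls apply both to the algorithm and to each decision of its policy.

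**Corollary 8.** *Suppose that the advice has deficit at most $d$ at accuracy $\eta$.*

1. *If $\eta=0$, then for every $\varepsilon\in(0,1]$, loss at most $\varepsilon$ is achieved with $\big(|A|(m+d+1)BH/\varepsilon\big)^{O(d+1)}$ calls.*
2. *For every $\nu\in(0,1]$ with $\nu\ge3\eta$, loss $\tilde O(\sqrt{m+d+1}\,H^2\nu)$ is achieved with $\big(|A|(m+d+1)BH/\nu\big)^{\tilde O(d+1)}$ calls. Here $\tilde O$ hides factors polylogarithmic in $d$, $B$, $H$ and $1/\nu$.*

*Proof.* For the first part, let $Z=8(m+d+1)BH/\varepsilon$, $\Lambda=Z$ and $\nu=Z^{-10}$. At $K=25d+1$ we have $1+KH^2/\nu^2\le Z^{25}$, so (1) holds there. Hence $K\le25d+1$ and $m+K\le4Z$. It follows that $J\le4Z+1+92Z\ln Z\le Z^4$. Since $H\le Z/8$, the loss is at most $2Z^{-4}\le\varepsilon$.

For the second part, take $\Lambda=8$. Then $K=O\big((d+1)\ln(2(d+1)H/\nu)\big)$ and $J=\tilde O(m+d+1)$. □

### Tightness

The next example shows that the exponent must grow linearly with the deficit. It adapts the combination lock of Dann et al. (2021) to simulator access.

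**Theorem 9.** *Let $d\ge2$ and $H\ge2d-1$. Consider an algorithm without advice that makes at most $C$ calls and whose policy makes at most $C$ calls per decision. Suppose that on every two-action target of deficit at most $d$ at accuracy $0$, its loss is at most $H/10$ with probability at least $2/3$. Then*
$$C+1\ge\frac1{6H}\Big(\frac{H-1}{2d-2}\Big)^{d-1}.$$

*Proof.* Let $k=d-1$ and $p=2k/(H-1)\le1$. Consider a source with stages $0,\dots,k-1$, an absorbing goal $k$ and an absorbing failure state. The reward is $1$ at the goal and $0$ elsewhere. At stage $i$, the action *forward* moves to $i+1$ with probability $p$ and otherwise stays at $i$. The other action leads to failure. The optimal value of stage $0$ is
$$H\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^k=H\Big(\frac{2k}{2k+1}\Big)^k\ge0.6H .$$

The target has $D$ numbered copies of each source state. Transitions follow the source and choose a copy number uniformly. At each target state, an independent fair coin decides once and for all which action is *forward*. The states are named by a uniformly random bijection, and $t_0$ is a copy of stage $0$.

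Every $Q^\pi$ is constant on the forward pairs of each stage, equals $H$ at the goal, and vanishes elsewhere. The deficit is thus at most $k+1=d$. By hypothesis, the expected return of the algorithm's policy is at least $\frac23\cdot\frac H2=H/3$.

Consider an ideal experiment in which every transition creates a new state, with a fresh coin and a uniformly random unused name. Over any fixed number of transitions, the real and ideal experiments can be coupled to agree unless a copy number repeats. The probability of a repeat tends to $0$ as $D\to\infty$.

In the ideal experiment, condition on the sequence of names and on the agent's own randomness. As long as it sees only zero rewards, the agent grows a fixed tree of actions. Along a fixed path, each step at a stage fails with probability $1/2$ and advances with probability $p/2$. The path therefore reaches the goal with probability at most $p^k$.

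Through time $h$, the tree has at most $2(h+1)(C+1)$ edges. The probability that any nonzero reward has been seen by then is at most $2(h+1)(C+1)p^k$. Truncate the return at a fixed time, let $D\to\infty$, and then remove the truncation. This gives
$$\frac H3\le\sum_{h\ge0}\gamma^h\,2(h+1)(C+1)p^k=2H^2(C+1)p^k. \qquad\square$$

Every state of these targets is at lax bisimulation distance zero from a state of one known source. Knowing the source without the mapping therefore does not remove the exponent.

## Imperfect and missing state mappings

Suppose that the agent can evaluate a mapping $\varphi$ from target states to the $n$ states of a source. The mapping may merge states that behave very differently. The next result charges only for the number of distinctions it has missed.

**Corollary 10.** *Suppose that the target has a bisimulation relation, unknown to the agent, whose classes refine the nonempty fibers of $\varphi$ and outnumber them by at most $d$. Then loss at most $\varepsilon\in(0,1]$ is achieved with $\big(|A|(n+d)H/\varepsilon\big)^{O(d+1)}$ calls.*

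*Proof.* Let $\kappa=H\sqrt{n+1}$. To draw advice at $(t,b)$, sample $t'\sim P(t,b)$ and return $\kappa\,(R(t,b),\mathbf 1_{\varphi(t')})\in\mathbb R^{n+1}$, where $\mathbf 1_s$ is the unit vector of source state $s$. The algorithm and its policies observe states only through rewards and advice. Their observations and returns thus have the same law in the target as in its quotient by the bisimulation relation, and we may work in the quotient.

There, choose one state in each nonempty fiber. At most $d$ states remain. For any $\pi$, write $V^\pi=v\circ\varphi+w$, where $v\in[0,H]^n$ and $w$ is supported on the remaining states. Then
$$Q^\pi=\theta^\top\psi+\gamma Pw,\qquad\theta=(1,\gamma v)/\kappa,\qquad\|\theta\|\le1 .$$
The functions $Pw$ lie in a fixed space of dimension at most $d$, so Corollary 8 applies. □

A source need not correspond to a partition at all. Each of its $d$ states may stand for a distribution over target states, with every target transition a mixture of these distributions (Barreto et al., 2014). The matrix $P$, with rows indexed by $S\times A$, then has rank at most $d$. Even at rank two there can be arbitrarily many bisimulation classes and distinct optimal values: take two absorbing states with different rewards, and many states that move to them with different probabilities. For low-rank targets the agent needs neither the correspondence nor the source.

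**Corollary 11.** *If $P$ has rank at most $d$, then loss at most $\varepsilon\in(0,1]$ is achieved without advice, for arbitrary rewards, with $(|A|dH/\varepsilon)^{O(d)}$ calls. Suppose instead that $P$ is within $\ell_1$ distance $\zeta\in(0,1/(3H)]$ of such a matrix in every row. Then loss $\tilde O(\sqrt d\,H^3\zeta)$ is achieved with $(|A|dH/\zeta)^{\tilde O(d)}$ calls.*

*Proof.* Let $\tilde P$ be the matrix of rank at most $d$, and let $\mathcal F$ be spanned by $R$ and the columns of $\tilde P$. Since $Q^\pi=R+\gamma PV^\pi$, the empty advice has deficit at most $d+1$ at accuracy $H\zeta$, where $\zeta=0$ in the exact case. Apply Corollary 8, with $\nu=3H\zeta$ in the second case. □

## Incomplete transfer for options

Two tasks may resemble each other only at the level of temporally extended actions. Let $O$ be a finite set of at least two options, each available in every state (Sutton et al., 1999). Let $\mathfrak R(t,o)$ be the expected discounted reward of option $o$ from state $t$, and let $Pr(t'|t,o)$ be its discounted probability of ending in $t'$. The matrix $Pr$ can have small rank even when $P$ does not.

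**Corollary 12.** *If $Pr$ has rank at most $d\ge1$, then a policy within $\varepsilon\in(0,1]$ of the best policy over $O$ at $t_0$ is obtained without advice, with $(|O|dH/\varepsilon)^{O(d)}$ primitive calls in expectation.*

*Proof.* Define an MDP with actions $O$, discount $\gamma$ and one extra absorbing state of reward zero. To simulate option $o$, draw $G$ with $\Pr(G=i)=(1-\gamma)\gamma^i$, and run $o$ for at most the steps $0,\dots,G$. Return the reward of step $G$ if that step was executed, and $0$ otherwise. Move to the option's final state if it has terminated, and to the absorbing state otherwise.

This takes at most $H$ primitive calls in expectation. The mean reward is $\mathfrak R(t,o)/H$, and the probability of moving to $t'$ is $Pr(t'|t,o)/\gamma$. Values in this MDP are thus the option values divided by $H$. As in Corollary 11, the deficit is at most $d+1$. The proof of Theorem 7 needs only that observed rewards lie in $[0,1]$ and have the right mean. Apply Corollary 8 with accuracy $\varepsilon/H$. □

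## Discussion and future work

For advice of deficit $d$, the worst-case degree of planning in the horizon grows linearly with $d$, whatever the number of states. This gives a sense in which an inaccurate source is still useful. Its policies and its mapping are worth the dimensions they remove, and options help in the same way when they lower the rank.

Several limitations remain. We have not optimized the constant in the exponent. The returned policy needs the simulator while acting. The second part of Corollary 8 has an extra logarithm in its exponent, and its loss is larger by a factor of $H$ than that of Weisz et al. (2022) for complete features. Finally, Corollary 10 requires an exact bisimulation relation, and Corollary 11 tolerates errors only in total variation. We do not know whether a comparable guarantee holds for targets that are merely close, in a bisimulation metric, to an MDP of small deficit.

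## References

Agarwal, A.; Kakade, S.; Krishnamurthy, A.; and Sun, W. 2020. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*.

Amortila, P.; Foster, D. J.; Jiang, N.; Krishnamurthy, A.; and Mhammedi, Z. 2024. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2):87–106.

Barreto, A. M. S.; Pineau, J.; and Precup, D. 2014. Policy iteration based on stochastic factorization. *Journal of Artificial Intelligence Research* 50:763–803.

Beimel, A.; Bergadano, F.; Bshouty, N. H.; Kushilevitz, E.; and Varricchio, S. 2000. Learning functions represented as multiplicity automata. *Journal of the ACM* 47(3):506–530.

Bellemare, M. G., et al. 2019. A geometric perspective on optimal representations for reinforcement learning. In *NeurIPS*.

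Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

Castro, P. S., and Precup, D. 2010. Using bisimulation for policy transfer in MDPs. In *AAAI*.

Dann, C.; Mansour, Y.; Mohri, M.; Sekhari, A.; and Sridharan, K. 2021. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.

Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.

Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. In *UAI*, 162–169.

Givan, R.; Dean, T.; and Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147(1–2):163–223.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

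Krishnamurthy, A.; Li, G.; and Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Liu, Y.; Misra, D.; Dudík, M.; and Schapire, R. E. 2022. Provably sample-efficient RL with side information about latent dynamics. arXiv:2205.14237.

Sutton, R. S.; Precup, D.; and Singh, S. 1999. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence* 112:181–211.

Tao, Z.; Xu, W.; and You, X. 2025. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. In *NeurIPS*.

Taylor, J.; Precup, D.; and Panangaden, P. 2009. Bounding performance loss in approximate MDP homomorphisms. In *Advances in Neural Information Processing Systems 21*.

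Weisz, G.; György, A.; Kozuno, T.; and Szepesvári, C. 2022. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. In *NeurIPS*.

Yin, D.; Hao, B.; Abbasi-Yadkori, Y.; Lazić, N.; and Szepesvári, C. 2022. Efficient local planning with linear function approximation. In *ALT*.
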